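# On the Chvátal rank of the independent dominating set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahjoub and Mailfert described the independent dominating set polytope of a cycle. Their system follows from the edge and neighborhood inequalities by one round of Chvátal–Gomory cuts. We show that if each node of an $n$-cycle is joined to one new node by a path of length five, then $\Omega(n^2)$ rounds are needed. This is the largest order possible in the unit cube. The bound survives the deletion of an edge of the cycle, which leaves a series-parallel graph one node away from a tree. For both graphs, it holds even if one starts from the intersection of the independent set and dominating set polytopes, strengthened by all valid inequalities with integer coefficients of absolute value at most $2^{cn}$, for some constant $c>0$. We also show that any finite list of positive integers occurs, up to scaling, among the coefficients of a facet once $n$ is large. For the standard relaxations, the quadratic bound extends to a family of series-parallel graphs of maximum degree three, and to the dominating set polytopes of the first two graphs.

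## 1. Introduction

Let $G=(V,E)$ be a graph, and let $N(v)$ consist of the node $v$ and its neighbors. A set $S\subseteq V$ is *dominating* if it meets every $N(v)$, and *independent* if no two of its nodes are adjacent. We write $P_D(G)$, $P_S(G)$ and $P_{ID}(G)$ for the convex hulls of the incidence vectors of the dominating, independent and independent dominating sets, respectively. The standard relaxation $R(G)$ of $P_{ID}(G)$ is given by

$$x(u)+x(v)\le 1\qquad\text{for all }(u,v)\in E,\tag{1}$$

$$x(N(v))\ge 1\qquad\text{for all }v\in V,\tag{2}$$

$$0\le x(v)\le 1\qquad\text{for all }v\in V.\tag{3}$$

If $a$ is an integer vector and $ax\le\beta$ is valid for a rational polytope $Q$, then $ax\le\lfloor\beta\rfloor$ is a *Chvátal–Gomory cut* of $Q$. Put $Q^{(0)}=Q$, and let $Q^{(t+1)}$ be the set of points satisfying all such cuts of $Q^{(t)}$. The *Chvátal rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the convex hull of the integer points of $Q$.

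Farber's theorem on strongly chordal graphs [10] implies that $R(G)$ has rank zero when $G$ is a forest. Mahjoub and Mailfert [12] proved that, for a cycle, it suffices to add two cycle inequalities and a class found by Contenza [7]. All of these are Chvátal–Gomory cuts of $R(G)$ with coefficients in $\{0,\pm1\}$. They also showed that a description of a full dimensional $P_{ID}(G)$ lifts directly when a twin of a node is added. It is then natural to ask whether similar descriptions exist for series-parallel graphs, for subdivided wheels, or after adding one node that is not a twin. The independent set polytope gives some reason for hope, since its edge relaxation has rank at most one on every series-parallel graph [4].

We show that in all three cases the rank can be of the largest possible order. Let $W_n$ be obtained from the cycle on the nodes $1,\dots,n$ by adding a node $h$ and, for each node $v$ of the cycle, a path

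$$v,\ v^1,\ v^2,\ v^3,\ v^4,\ h.$$

Let $F_n$ be $W_n$ without the edge $(n,1)$. Both graphs have $5n+1$ nodes. The graph $F_n$ is series-parallel, and $F_n-h$ is a tree. We prove that $R(W_n)$ and $R(F_n)$ have rank $\Omega(n^2)$. Thus the worst-case rank is zero at treewidth one and quadratic at treewidth two. The bound persists when complete descriptions of $P_S(G)$ and $P_D(G)$ are given for free, so it is already forced by the interaction between independence and domination. Optimization on these graphs is nevertheless easy by dynamic programming, as their treewidth is at most three.

For polytopes in $[0,1]^N$, Eisenbrand and Schulz [9] bounded the rank by $O(N^2\log N)$. A recent preprint of Del Pia [8] improves this to $O(N^2)$, which shows that our rank bounds are tight. Chvátal, Cook and Hartmann [6] gave lower bounds, none exceeding the dimension, for several combinatorial relaxations.

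The work closest to ours is that of Rothvoß and Sanità [13], who first obtained rank $\Omega(N^2)$. Their polytope is the convex hull of one fractional point and the solutions of a knapsack constraint with partly random, exponentially large weights. We follow their strategy of tracking a segment that leaves the integer hull through a face whose normal has no good short integer approximation. Our task is to find such a face for the explicit system (1)–(3), which here has $O(n)$ inequalities with 0–1 coefficients. Randomness enters only in the choice of the face.

For $P_D(G)$, see [3] on cycles, [1,3] on cacti, and [2] on circular interval graphs. Unbounded facet coefficients are already known for the dominating set polytope of cacti (see [1]). We know of no published superlinear rank bound for the standard relaxation of either domination polytope.

Section 2 introduces a class of inequalities, states the main result and studies the solutions that are tight for these inequalities. The main result is proved in Section 3. Section 4 deals with facet coefficients, and Section 5 gives two extensions.

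We close this section with some notation. The incidence vector of $S$ is $x^S$, and $a(S)=\sum_{v\in S}a(v)$. The nodes $1,\dots,n$ form the *rim*, and $v^1,\dots,v^4$ form the *spoke* of $v$. Until Section 5, $G$ stands for either $W_n$ or $F_n$.

## 2. The polytopes $P_{ID}(W_n)$ and $P_{ID}(F_n)$

### 2.1. A class of inequalities

A *pattern* consists of a finite interval of integers $I$ containing $0$, a set $Z\subseteq I$, positive integers $d_i$ and positive reals $r_i$ $(i\in I)$, such that $\sum_{i\in I}(3d_i+1)<n$ and

$$r_{i-1}+r_{i+1}=d_ir_i\qquad\text{for all }i\in I\setminus Z.\tag{4}$$

Here and below, a quantity whose index lies outside $I$ is zero.

Given a pattern, start at node $1$ and mark off consecutive *blocks* of rim nodes, one for each $i\in I$ in increasing order. Block $i$ has $3d_i+1$ nodes, named in order

$$b_{i0},\ p_{i1},q_{i1},\ b_{i1},\ p_{i2},q_{i2},\ b_{i2},\ \dots,\ p_{id_i},q_{id_i},\ b_{id_i}.$$

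The $b_{ij}$ are called *ports*, and the $p_{ij},q_{ij}$ are *inner nodes*. The other rim nodes, which include $n$, are *spare*. Consider the equations

$$x(v)=0\qquad\text{if $v$ is spare or is a port of a block in }Z,\tag{5}$$

$$x(w^1)=0,\quad x(N(w))=1\qquad\text{for every inner node }w,\tag{6}$$

$$x(b^3)+x(b^4)=1\qquad\text{for every port }b.\tag{7}$$

Each is an inequality of (1)–(3) set to equality, so together they define a face of $P_{ID}(G)$. Put

$$\sigma_i(x)=\sum_{j=0}^{d_i}\bigl(x(N(b_{ij}))-1\bigr),\qquad \sigma(x)=\sum_{i\in I}r_i\sigma_i(x),\qquad \rho=\sum_{i\in I}r_id_i .$$

**Lemma 2.1.** (i) *Let $S$ be a dominating set satisfying (5) and (6). Then $\sigma(x^S)\ge0$. If moreover $b^2\notin S$ for every port $b$, then $\sigma(x^S)\ge\rho$.*

(ii) *Every point of $P_{ID}(G)$ satisfying (5)–(7) also satisfies*

$$\sigma(x)\ge\rho\,x(h).\tag{8}$$

**Proof.** (i) Let $x=x^S$. The first assertion follows from (2). By (6),

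$$x(b_{i,j-1})+x(p_{ij})+x(q_{ij})=1=x(p_{ij})+x(q_{ij})+x(b_{ij}).$$

Hence all ports of block $i$ have the same value $y_i$, and $x(p_{ij})+x(q_{ij})=1-y_i$. As spare nodes have value zero, we obtain

$$\sigma_i(x)=y_{i-1}+y_i+y_{i+1}-1+\sum_{j=0}^{d_i}x(b_{ij}^1).$$

If $b_{ij}^2\notin S$, then domination of $b^1_{ij}$ gives $x(b^1_{ij})\ge1-y_i$. Under the additional hypothesis we thus have $\sigma_i(x)\ge y_{i-1}+y_{i+1}+d_i(1-y_i)$, and so

$$\sigma(x)\ge\rho+\sum_{i\in I}y_i(r_{i-1}+r_{i+1}-d_ir_i).$$

Each term of the last sum vanishes, by (4) if $i\notin Z$ and by (5) if $i\in Z$.

(ii) It suffices to consider an independent dominating set $S$ satisfying (5)–(7). If $h\in S$, then for every port $b$ we have successively $b^4\notin S$, $b^3\in S$ and $b^2\notin S$. Thus (i) gives (8) whether or not $h\in S$. □

For $c>0$, let $R_c(G)$ be the set of points of $P_S(G)\cap P_D(G)$ that satisfy every inequality $ax\le\beta$ valid for $P_{ID}(G)$ with $a$ integer and $\|a\|_\infty\le2^{cn}$. Our main result is the following.

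**Theorem 2.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and for $G\in\{W_n,F_n\}$, every rational polytope $Q$ with $R_c(G)\subseteq Q\subseteq R(G)$ has Chvátal rank at least $cn^2$.*

Together with [8], this shows that all these polytopes have rank $\Theta(n^2)$. To prepare the proof, we show that a weight vector which is nearly constant on the tight solutions of (8) yields an approximate solution of (4).

### 2.2. Structural properties

Fix a pattern. We define a family $\mathcal S$ of node sets of two types. For a set of either type, choose $Y\subseteq I\setminus Z$. Take all the ports of the blocks in $Y$, and take $v^1,v^3$ for every spare node $v$. The remaining nodes of the set are as follows.

*Type 1.* Here $Y$ must contain no two consecutive indices. Take $h$, and take $w^2$ for every inner node $w$.

- For $i\in Y$, take $b^3$ for every port $b$ of block $i$.
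- For $i\notin Y$, take $b^1,b^3$ for every port $b$ of block $i$, and exactly one of $p_{ij},q_{ij}$ for each $j$.

*Type 0.* Here distinct elements of $Y$ must differ by at least three. Take $w^2,w^4$ for every inner node $w$.

- For $i\in Y$, take either $\{b^2,b^4\}$ or $\{b^3\}$, separately for each port $b$ of block $i$.
- For $i\notin Y$, choose $k_i\in\{0,\dots,d_i\}$, subject to $k_i=0$ if $i-1\in Y$ and $k_i=d_i$ if $i+1\in Y$. Take $p_{ij}$ for $j\le k_i$ and $q_{ij}$ for $j>k_i$. Take $b^2,b^4$ for every port $b$ of the block, with one exception: if neither $i-1$ nor $i+1$ lies in $Y$, take $b^1,b^3$ instead for $b=b_{ik_i}$.

**Lemma 2.3.** *Every $S\in\mathcal S$ is an independent dominating set that satisfies (5)–(7), and satisfies (8) with equality.*

**Proof.** Independence and (5)–(7) can be read off the definition. Every inner node is dominated, by (6). Every spoke contains exactly one of $v^2,v^3$ in $S$. If it contains $v^2$, then $v^4$ or $h$ is in $S$. If it contains $v^3$, then $v^1$ or $v$ is in $S$. So all spoke nodes are dominated. The node $h$ belongs to $S$ in type 1, and is dominated by the nodes $w^4$ in type 0.

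In type 1, each port $b$ is dominated by itself or by $b^1$. Moreover $x^S(b^1_{ij})=1-y_i$, so the computation in Lemma 2.1 gives $\sigma(x^S)=\rho$.

In type 0, let $i\notin Y$. The chosen inner nodes of block $i$ dominate each of its ports once, except $b_{ik_i}$. This port is dominated once, by a port of an adjacent block or by its own spoke. Hence $|S\cap N(b)|=1$ for all ports $b$, and $\sigma(x^S)=0$. □

Let $S_0$ and $S_1$ be the sets of types 0 and 1 that have $Y=\emptyset$ and contain all the $q_{ij}$. For $a\in\mathbb R^V$, define

$$\pi_{ij}=a(b_{ij}^3)-a(b_{ij}^2)-a(b_{ij}^4),\qquad \mu_{ij}=a(b_{ij}^1)+\pi_{ij},\qquad \mu_i=\mu_{i0},$$

$$\tau_{ij}=a(p_{ij})-a(q_{ij}),\qquad \omega_i=\sum_{j=0}^{d_i}a(b_{ij})-\sum_{j=1}^{d_i}a(q_{ij}).$$

The table lists the *moves at block $i$*. Each turns $S_0$ or $S_1$ into another member of $\mathcal S$ of the same type, keeping all choices that are not forced to change. Its *gain* is the resulting change of weight. Moves C, D and E are defined only for $i\notin Z$.

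| Move | Applied to | Change | Gain |
|---|---|---|---|
| A$_j$, $1\le j\le d_i$ | $S_1$ | replace $q_{ij}$ by $p_{ij}$ | $\tau_{ij}$ |
| B$_j$, $1\le j\le d_i$ | $S_0$ | set $k_i=j$ | $\mu_{ij}-\mu_i+\sum_{l\le j}\tau_{il}$ |
| C | $S_1$ | put $i$ in $Y$ | $\omega_i-\sum_j a(b^1_{ij})$ |
| D | $S_0$ | put $i$ in $Y$, with $\{b^2,b^4\}$ at all its ports | $\omega_i-\mu_{i-1}-\mu_i-\mu_{i+1}+\sum_l\tau_{i-1,l}$ |
| E$_j$, $0\le j\le d_i$ | $S_0$ | as D, but with $\{b^3\}$ at $b=b_{ij}$ | gain of D plus $\pi_{ij}$ |

A move at block $i$ affects only blocks $i-1,i,i+1$ and their spokes. Therefore moves applied to the same set at distinct blocks congruent modulo 3 can be performed together. The result lies in $\mathcal S$, and the gains add up.

Let $\Delta_i$ be the largest absolute value of the gain of a move at block $i$, and put

$$e_i=\mu_{i-1}-d_i\mu_i+\mu_{i+1}.\tag{9}$$

**Lemma 2.4.** *For $i\in I\setminus Z$, we have*

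(i) $|a(b^1_{ij})-\mu_i|\le(d_i+3)\Delta_i$ *for all $j$,*

(ii) $|e_i|\le\bigl((d_i+2)^2+1\bigr)\Delta_i+d_{i-1}\Delta_{i-1}$.

**Proof.** The moves A give $|\tau_{ij}|\le\Delta_i$, and this holds in every block. The moves B then give $|\mu_{ij}-\mu_i|\le(d_i+1)\Delta_i$. Comparing D with E$_j$ gives $|\pi_{ij}|\le2\Delta_i$. This proves (i).

By (i) and move C,

$$|\omega_i-(d_i+1)\mu_i|\le\bigl(1+(d_i+1)(d_i+3)\bigr)\Delta_i=(d_i+2)^2\Delta_i.$$

By move D, $|\omega_i-\mu_{i-1}-\mu_i-\mu_{i+1}|\le\Delta_i+d_{i-1}\Delta_{i-1}$. Eliminating $\omega_i$ yields (ii). □

Next we choose a central point of $\mathcal S$. Draw $s\in\{0,1\}$ and a residue class modulo 3, uniformly and independently. At each block of that class, independently, choose uniformly among doing nothing and the moves that apply to $S_s$. Let $z'$ be the expected incidence vector of the set obtained from $S_s$ in this way. Let $S_2$ be obtained from $S_1$ by move A$_1$ at block $0$. With $b=b_{00}$, define

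$$z=\tfrac13\bigl(z'+x^{S_0}+x^{S_2}\bigr),\qquad u=x^{\{b^2,b^4\}}-x^{\{b^1,b^3\}}.$$

Note that $au=-\mu_0$.

**Lemma 2.5.** *For $0<\varepsilon\le1/3$, the point $z+\varepsilon u$ belongs to $P_S(G)\cap P_D(G)$ and to the affine hull of $P_{ID}(G)$. It satisfies (5)–(7) and violates (8). In particular, it is not in $P_{ID}(G)$.*

**Proof.** As $h\notin S_0$, the vector $x^{S_0}+u$ is the incidence vector of an independent set. As $p_{01}\in S_2$ dominates $b_{00}$, the vector $x^{S_2}+u$ is that of a dominating set. Both $S_0$ and $S_2$ carry weight at least $1/3$ in $z$, so $z+\varepsilon u\in P_S(G)\cap P_D(G)$.

Let $T$ be obtained from $S_0$ by move B$_1$ at block $0$. Both $x^T$ and $x^T-u$ are incidence vectors of independent dominating sets, so $u$ is parallel to the affine hull of $P_{ID}(G)$.

Finally, adding $\varepsilon u$ preserves (5)–(7) and $x(h)$, and decreases $\sigma$ by $\varepsilon r_0$. Lemmas 2.3 and 2.1 complete the proof. □

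Put $K=10^5$ and $M(a)=\max\{a(S):S\in\mathcal S\}$.

**Lemma 2.6.** *If $d_i\le10$ for all $i$, then every $a\in\mathbb R^V$ satisfies*

$$M(a)-az\ge\frac1K\sum_{i\in I\setminus Z}|e_i|.$$

**Proof.** Fix $s$ and the residue class. At each block of the class there are at most $2d_i+3\le23$ equally likely options, one of which has gain zero. The largest gain therefore exceeds the mean gain by at least $1/23$ of the largest absolute gain. Taking the best option at every block of the class gives a member of $\mathcal S$, whose weight is at most $M(a)$.

Averaging over the six choices of $s$ and the class, we get $M(a)-az'\ge\frac1{138}\sum_i\Delta_i$. Hence $M(a)-az\ge\frac1{414}\sum_i\Delta_i$. By Lemma 2.4(ii), $\sum_{i\notin Z}|e_i|\le155\sum_i\Delta_i$. As $414\cdot155<K$, the lemma follows. □

## 3. Proof of Theorem 2.2

Let $m$ be the largest even integer with $41m+5\le n$. We assume throughout that $n$ is large. We use a pattern with

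$$I=\{-m,\dots,m\},\qquad Z=\{0\},\qquad d_0=1,\qquad d_{-1}=\dots=d_{-m}=3,$$

and with $d_1,\dots,d_m\in\{3,\dots,10\}$ still to be chosen. Its blocks occupy at most $41m+4$ rim nodes. The next lemma, applied on each side of $0$, supplies the numbers $r_i$.

**Lemma 3.1.** *Let $d_1,\dots,d_m\ge3$.*

(i) *There are $r_0=1$, $r_1,\dots,r_m>0$ and $r_{m+1}=0$ such that, for $1\le i\le m$, equation (4) holds and $r_{i-1}/d_i\le r_i\le r_{i-1}/2$.*

(ii) *Let $\mu_0,\dots,\mu_m$ be reals and $\mu_{m+1}=0$. If the numbers (9) satisfy $|e_i|\le B$ for $1\le i\le m$, then $|\mu_i-\mu_0r_i|\le B$ for all $i$.*

**Proof.** (i) Start from $r_{m+1}=0$ and $r_m=1$, and put $r_{i-1}=d_ir_i-r_{i+1}$. By downward induction, $2r_i\le r_{i-1}\le d_ir_i$. Now divide by $r_0$.

(ii) The numbers $\eta_i=\mu_i-\mu_0r_i$ vanish at $0$ and $m+1$, and $d_i\eta_i=\eta_{i-1}+\eta_{i+1}-e_i$. At an index $1\le i\le m$ maximizing $|\eta_i|$, this gives $3|\eta_i|\le2|\eta_i|+B$. □

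The two sides of $0$ act as two numeration systems for $\mu_0$, with the $e_i$ as digits. We choose the second system so that no integer in a long range has a small digit sum in both. This is in the spirit of results on integers written in two bases [14], although we use a direct counting argument.

**Lemma 3.2.** *There is a constant $\delta\in(0,1)$ such that, for all large $m$, one can choose $d_1,\dots,d_m\in\{3,\dots,10\}$ with the following property. Every integer vector $(\mu_i)_{i\in I}$ with $2^{m/2}\le|\mu_0|\le2^m$ satisfies $\sum_{i\in I\setminus\{0\}}|e_i|>\delta m$.*

**Proof.** By symmetry we need only consider $\mu_0>0$. Let $\mathcal E=\{e\in\mathbb Z^m:\|e\|_1\le\delta m\}$. Since

$$|\mathcal E|\,\delta^{\delta m}\le\sum_{e\in\mathbb Z^m}\delta^{\|e\|_1}=\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^m,$$

we have $|\mathcal E|\le\theta^m$, where $\theta=\delta^{-\delta}(1+\delta)/(1-\delta)$. As $\theta\to1$ when $\delta\to0$, we can fix $\delta$ so that $\theta^{12}<14/13$.

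Call an integer $D\in[2^{m/2},2^m]$ a *candidate* if there are integers $\mu_{-m},\dots,\mu_0$ with $\mu_0=D$ and $(e_{-1},\dots,e_{-m})\in\mathcal E$. In this case Lemma 3.1 gives $|\mu_{-m}|\le2^{-m}D+m\le m+1$. By (9), $\mu_{-m}$ and $e_{-m},\dots,e_{-1}$ determine $D$. So there are at most $(2m+3)\theta^m$ candidates, and they do not depend on $d_1,\dots,d_m$.

Now draw $d_1,\dots,d_m$ independently and uniformly from $\{3,\dots,10\}$.

**Claim 1.** *Fix a candidate $D$ and $(e_1,\dots,e_m)\in\mathcal E$. The probability that there are integers $\mu_0=D,\mu_1,\dots,\mu_m$ satisfying (9) for $1\le i\le m$, with $\mu_{m+1}=0$, is at most $225m\,(13/14)^{m/6}$.*

**Proof.** Let $\ell$ be the largest integer with $4m\,7^\ell\le D$. As $7^{1/6}<\sqrt2$, we have $m/6\le\ell\le m$ for large $m$. Each $d_i$ has mean $13/2$. By Markov's inequality, $d_1\cdots d_\ell>7^\ell$ has probability at most $(13/14)^\ell$.

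Suppose that $d_1\cdots d_\ell\le7^\ell$ and that the integers $\mu_i$ exist. For $1\le i\le\ell$, Lemma 3.1 gives $Dr_i\ge4m$, and then

$$\mu_i\ge Dr_i-m>0,\qquad \mu_{i-1}-\mu_i\ge D(r_{i-1}-r_i)-2m\ge Dr_i-2m>0.$$

Thus $D>\mu_1>\dots>\mu_\ell>0$. For $1\le i<\ell$, equation (9) now forces

$$d_i=\Bigl\lceil\frac{\mu_{i-1}-e_i}{\mu_i}\Bigr\rceil,\qquad \mu_{i+1}=d_i\mu_i-\mu_{i-1}+e_i .$$

Hence $\mu_1$ determines $d_1,\dots,d_{\ell-1}$. There are fewer than $D$ possible values of $\mu_1$, so this case has probability at most

$$D\,8^{1-\ell}\le4m\,7^{\ell+1}8^{1-\ell}=224m\,(7/8)^\ell .$$

Adding the two bounds proves the claim. ♦

Summing over all candidates and all elements of $\mathcal E$, we see that the required property fails with probability at most

$$225m(2m+3)\bigl(\tfrac{13}{14}\theta^{12}\bigr)^{m/6}.$$

This is less than one for large $m$. □

Fix $d_1,\dots,d_m$ as in Lemma 3.2, and let $\mathcal S,z,u$ be those of the resulting pattern. Put

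$$\varepsilon_0=2^{-m/2}/K,\qquad g=\delta m/K .$$

**Lemma 3.3.** *Let $m2^{-m}\le\varepsilon\le\varepsilon_0$, and let $a\in\mathbb Z^V$ satisfy $a(z+\varepsilon u)>M(a)$. Then $au\ge2^{m/2}$ and $\varepsilon\,au\ge g$.*

**Proof.** The numbers $\mu_i$ and $e_i$ associated with $a$ are integers. By Lemma 2.6,

$$\varepsilon\,au>M(a)-az\ge\frac1K\sum_{i\in I\setminus\{0\}}|e_i|.\tag{10}$$

In particular, $au=|\mu_0|>0$. If $|\mu_0|\ge2^m$, then $\varepsilon\,au\ge m\ge g$ and we are done.

Suppose that $|\mu_0|<2^m$. If $e_1=\dots=e_m=0$, then Lemma 3.1 gives $\mu_m=\mu_0r_m$. This implies $0<|\mu_m|<1$, which is impossible. So the sum in (10) is at least one, and $au>1/(K\varepsilon_0)=2^{m/2}$. Lemma 3.2 now applies, and (10) gives $\varepsilon\,au>g$. □

Let $Q_0$ be the convex hull of $z+\varepsilon_0u$ and the vectors $x^S$, $S\in\mathcal S$. The next step adapts Lemma 3 of the arXiv version of [13].

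**Lemma 3.4.** *For every integer $t$ with $0\le t\le gm/5$, the polytope $Q_0^{(t)}$ contains $z+\varepsilon_tu$, where $\varepsilon_t=(1-1/g)^t\varepsilon_0$.*

**Proof.** For large $m$ we have $g\ge2$. In the given range of $t$, it follows that

$$\varepsilon_t\ge4^{-t/g}\varepsilon_0\ge2^{-9m/10}/K\ge m2^{-m}.$$

We use induction on $t$, the case $t=0$ being clear. Let $ax\le\beta$ be valid for $Q_0^{(t)}$, with $a$ integer. Cuts remove no integer point, so $az\le M(a)\le\lfloor\beta\rfloor$.

If $a(z+\varepsilon_tu)\le M(a)$, then $a(z+\varepsilon_{t+1}u)\le\lfloor\beta\rfloor$ by convexity. Otherwise Lemma 3.3 applies, and

$$a(z+\varepsilon_{t+1}u)=a(z+\varepsilon_tu)-\frac{\varepsilon_t\,au}{g}\le\beta-1\le\lfloor\beta\rfloor .$$

So $z+\varepsilon_{t+1}u$ satisfies every cut of $Q_0^{(t)}$. □

Since $m=n/41-O(1)$, we can choose $c>0$ such that $4\cdot2^{cn}<2^{m/2}$ and $cn^2\le\lfloor gm/5\rfloor$ for all large $n$. An integer vector with $\|a\|_\infty\le2^{cn}$ then has $au<2^{m/2}$. By Lemma 3.3, it satisfies $a(z+\varepsilon_0u)\le M(a)$. Together with Lemma 2.5, this shows that $Q_0\subseteq R_c(G)\subseteq Q$.

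Hence $Q_0^{(t)}\subseteq Q^{(t)}$ for all $t$. For $t=\lfloor gm/5\rfloor$, Lemmas 3.4 and 2.5 show that $Q^{(t)}$ contains a point outside $P_{ID}(G)$. As $P_{ID}(G)$ is the integer hull of $Q$, Theorem 2.2 is proved.

## 4. Facets and arithmetical structures

An *arithmetical structure* on the path $0,1,\dots,m$, where $m\ge1$, is a pair $(d,r)$ of positive integer vectors that satisfies (4) at every index, with $r$ primitive. The notion is due to Lorenzini [11]. On paths these structures are counted by the Catalan numbers [5]. We show that each of them appears in a facet.

**Theorem 4.1.** *Let $G\in\{W_n,F_n\}$.*

(i) *Let $(d,r)$ be an arithmetical structure on a path, with $\sum_i(3d_i+1)<n$. Then $P_{ID}(G)$ has a facet such that every inequality $ax\ge a_0$ defining it satisfies, for some $\lambda>0$,*

$$a(b^1_{ij})=\lambda r_i\qquad\text{for all }i,j.$$

(ii) *If $m\ge1$ and $n\ge10m+5$, then $P_{ID}(G)$ has a facet such that every integer inequality defining it has a coefficient of absolute value at least $2^{m-2}$.*

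**Proof.** Consider first an arbitrary pattern. The point $z$ lies in $P_{ID}(G)$. By Lemma 2.5, the points $z+\varepsilon u$ with small $\varepsilon>0$ lie outside this polytope but in its affine hull. So there is a facet containing $z$ whose defining inequalities $ax\ge a_0$ all have $au<0$, that is, $\mu_0>0$.

The sets $S_0$, $S_1$ and all sets obtained from them by one move have positive weight in $z$. They therefore lie on this facet, and $\Delta_i=0$ for all $i$. By Lemma 2.4, $a(b^1_{ij})=\mu_i$ and $e_i=0$ for $i\notin Z$.

For (i), use the pattern $(d,r)$ with $Z=\emptyset$. The sequences $\mu$ and $r$ satisfy the same recurrence and vanish at index $-1$. Hence $\mu_i=(\mu_0/r_0)r_i$.

For (ii), take $I=\{0,\dots,m\}$, $Z=\{0\}$, $d_0=1$ and $d_1=\dots=d_m=3$. By Lemma 3.1, $\mu_m=\mu_0r_m$ with $0<r_m\le2^{-m}$. If $a$ is integer, then $\mu_m\ge1$, and so $4\|a\|_\infty\ge\mu_0\ge2^m$. □

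**Corollary 4.2.** *For any positive integers $s_1,\dots,s_k$ and all sufficiently large $n$, each of $P_{ID}(W_n)$ and $P_{ID}(F_n)$ has a facet whose coefficients on some $k$ nodes are a positive multiple of $(s_1,\dots,s_k)$.*

**Proof.** Take

$$r=(1,2,\dots,s_1,\ 1,2,\dots,s_2,\ \dots,\ 1,2,\dots,s_k,\ 1).$$

Each entry divides the sum of its neighbors, so $r$ defines an arithmetical structure. Now apply Theorem 4.1(i). □

## 5. Bounded degree and dominating sets

In this section we transfer the lower bound by a standard device (see [6]). Let $f$ be an affine map with integer coefficients and integer constant term. If $f(Q_0)\subseteq Q$, then

$$f(Q_0^{(t)})\subseteq Q^{(t)}\qquad\text{for all }t.\tag{11}$$

Indeed, by induction, every cut of $Q^{(t)}$ pulls back under $f$ to a cut of $Q_0^{(t)}$.

We keep the pattern and the polytope $Q_0$ of Section 3. By (11) and Lemma 3.4, $Q$ has rank $\Omega(n^2)$ provided that no point $f(z+\varepsilon u)$ with $0<\varepsilon\le\varepsilon_0$ lies in its integer hull.

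We first remove the node of large degree. Let $L_n$ be obtained from $F_n$ by replacing $h$ with a path $h_1,h'_1,h_2,\dots,h'_{n-1},h_n$ and joining $v^4$ to $h_v$ for each rim node $v$. This is a subdivided ladder with $7n-1$ nodes. It is series-parallel and has maximum degree three.

**Theorem 5.1.** *$R(L_n)$ has Chvátal rank $\Omega(n^2)$.*

**Proof.** Let $f$ give the value $x(h)$ to each $h_v$ and $1-x(h)$ to each $h'_v$, and keep all other coordinates. The edge inequalities of the new path then hold with equality, and these equalities imply (2) at its nodes. Thus $f(Q_0)\subseteq f(R(F_n))\subseteq R(L_n)$.

Suppose that $f(z+\varepsilon u)$ is a convex combination of independent dominating sets of $L_n$. Each of them satisfies (5)–(7) and meets every edge of the new path. It therefore contains all the $h_v$ or none. The proof of Lemma 2.1 applies unchanged and gives $\sigma(x)\ge\rho\,x(h_1)$ for each of these sets. Then $z+\varepsilon u$ satisfies (8), contrary to Lemma 2.5. □

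Part (i) of Lemma 2.1 does not use independence. This lets us treat the dominating set polytope by exchanging the two states of $h$.

**Theorem 5.2.** *For $G\in\{W_n,F_n\}$, the relaxation of $P_D(G)$ given by (2) and (3) has Chvátal rank $\Omega(n^2)$.*

**Proof.** Define $\bar x=f(x)$ by $\bar x(h)=1-x(h)$, by $\bar x(b^4)=0$ for each port $b$, and by $\bar x(v^4)=1$ for each other rim node $v$. The remaining coordinates are unchanged, so $\sigma(\bar x)=\sigma(x)$.

Let $x\in Q_0$. For each port $b$, we have $x(b^2)+x(b^3)=x(b^3)+x(b^4)=1$. Hence

$$\bar x(N(b^3))=1,\qquad \bar x(N(b^4))=2-x(b^4)-x(h)\ge1 .$$

Every other neighborhood is either unaffected by $f$ or contains a node $v^4$ of value one. So $\bar x$ satisfies (2) and (3).

Suppose that $f(z+\varepsilon u)$ is a convex combination of dominating sets $S$. Each of them satisfies (5) and (6). Moreover, $b^4\notin S$ and $|S\cap N(b^3)|=1$ for every port $b$. If $h\notin S$, then $b^4$ must be dominated by $b^3$, and so $b^2\notin S$.

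By Lemma 2.1(i), all these sets satisfy $\sigma(x^S)\ge\rho\,(1-x^S(h))$. Again $z+\varepsilon u$ satisfies (8), a contradiction. □

By [8], both bounds are tight up to a constant factor. Our construction does not settle the rank of $R(G)$ for outerplanar graphs, or for wheels whose spokes are paths of length two, three or four.
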